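# Identifying generic passive neurons from their magnetic field in an unknown head

Claude

*Autonomous unpublished manuscript*

## Abstract

Neuronal magnetic fields depend on the electric properties of the head and of the neuronal cable, and both are uncertain. We prove that, with exact data, generic passive neurons can be identified without knowing either. A neuron is a finite tree of cylinders obeying the generalized cable equation, with uniform specific parameters and one current-based synapse. A head is a Lipschitz domain with a bounded anisotropic admittance, smooth and scalar where the neurons lie, and with one frequency law for all tissues. Given two heads, and outside a null set of neurons in each, two neurons with the same exterior field over a frequency band have the same tree in space, the same synapse and the same synaptic current. Their radii and frequency-dependent cable parameters agree up to one unavoidable scale factor. Hence the law of the field of a Poisson population determines its distribution of morphologies, assumed absolutely continuous, up to that factor and whatever the head. For power-law media and cables, the morphology and the cable exponent are determined even when tissues have different dispersions.

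## 1 Introduction

Magnetoencephalography (MEG) infers neuronal currents from their magnetic field outside the head. Distributed currents are not determined by this field, even in a known sphere [3, 4, 5]. The usual remedy is to represent the sources by a few dipoles and to supply a model of the head, from which the return currents are computed.

Bédard and Destexhe [1] replaced the dipoles by dendritic cables and calculated the field from the axial current. Our first motivation is the converse question, which they left for future work: how much of the neuron does its field reveal?

Our second motivation is that the medium is not known. Measurements disagree on whether brain tissue is resistive [6, 7], and a non-resistive medium changes the cable equation itself [2]. It was predicted in [1] that this change leaves a trace in the frequency dependence of the magnetic field. That dependence is also shaped by the synaptic waveform and the morphology, and the return currents depend on the head. It is not evident that these unknowns can be separated.

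Earlier work assumes much more to be known. Membrane currents have been estimated from extracellular potentials for a given morphology [8], and skull conductivity has been fitted together with source locations for a given anatomy [9]. Deng, Liu and Uhlmann [10] proved uniqueness for a source together with piecewise constant media, under structural admissibility conditions. For travel times, unknown interior sources determine a simple Riemannian manifold up to isometry [11]. We know of no earlier theorem that locates even a dipole from its quasi-static magnetic field in a general unknown conductor.

In this paper we show that, in the model specified below, the unknowns can be separated for almost every neuron. The morphology, its absolute position, the synapse, the synaptic current and the cable law are determined together, up to one scaling. The neuron has finite size, and no dipole approximation is made.

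The proof borrows three ideas. Points are represented by the functionals they induce on solutions, as in the Poisson embedding [12]. Rationally independent lengths are used to separate the paths of a graph, as in [13]. Derivatives are counted through graded modules, as in the algebraic theory of differential systems [14].

We first develop the theory for one neuron, and then apply it to populations and to dispersive tissues. The algebraic arguments are in the Appendices.

## 2 Theory

We proceed in three stages. We first describe the field in an arbitrary head and state that dipoles can be located without knowing the head. We then show that each node of a dendritic tree leaves the signature of a dipole in the analytic continuation of its field. Finally, we recover the neuron from these signatures. A tilde always refers to a second head or neuron.

### 2.1 Lead fields of an unknown head

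A *head* consists of:

- a Lipschitz domain $\Omega$, contained in a fixed ball centred at the origin;
- an admittance $c(\omega)\gamma(x)$, where $c(\omega)\ne0$ and $\gamma$ is a bounded measurable complex symmetric matrix with uniformly positive definite real part;
- an open set $D\subset\Omega$, the gray matter, on which $\gamma$ is scalar and $C^\infty$.

A primary current $\mathbf J$ is a distribution with compact support in $D$. In the quasi-static regime, the total current $\mathbf j=\mathbf J-c\gamma\nabla V$, extended by zero outside $\Omega$, is divergence-free. Its Biot–Savart field $\mathbf B$ is recorded on a nonempty bounded open set $O$ outside the closed ball.

Let $\mathcal H$ be the space of complex harmonic polynomials. For $h$ homogeneous of degree $n$, put $\mathbf A_h=\nabla h\times x/(n+1)$, and extend linearly. Then $\nabla\times\mathbf A_h=\nabla h$. The *lead field* is $E_h=\mathbf A_h-\nabla\varphi_h$, where $\varphi_h\in H^1(\Omega)$ is chosen by the Lax–Milgram theorem so that $\int_\Omega\gamma E_h\cdot\nabla\psi=0$ for all $\psi\in H^1(\Omega)$. It is smooth in $D$, where

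$$\nabla\times E_h=\nabla h,\qquad \nabla\cdot(\gamma E_h)=0. \tag{1}$$

The Biot–Savart law gives

$$r\cdot\mathbf B(r)=\frac{\mu_0}{4\pi}\big\langle \mathbf j,\ \nabla_x|r-x|^{-1}\times x\big\rangle .$$

Since $\mathbf B$ is analytic outside the ball, its values on $O$ determine all the multipole coefficients

$$\langle\mathbf j,\mathbf A_h\rangle=\langle\mathbf j,E_h\rangle=\langle\mathbf J,E_h\rangle .$$

This is the usual reciprocity relation [15]. We call the linear functional $h\mapsto\langle\mathbf J,E_h\rangle$ the *pattern* of $\mathbf J$. Equal fields have equal patterns, even when they come from different heads. We omit the index $h$, so that a dipole of moment $p$ at $y$ has pattern $p\cdot E(y)$. Dot products are bilinear. Limits and estimates for patterns are meant separately for each $h$.

### 2.2 Position of a dipole

**Theorem 1.** *Fix two heads. For almost every $(y,p)\in D\times\mathbb R^3$, the relation*

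$$p\cdot E(y)=q\cdot\tilde E(z),\qquad z\in\tilde D,\quad q\in\mathbb C^3,$$

*implies $z=y$.*

Thus a wrong head model may fail to fit a dipole, but it almost never fits it exactly at a wrong place. The physical reason is the first equation in (1): a closed loop of primary current drives no return current, so its field does not depend on the head. The proof is in Appendix B.

### 2.3 The generalized cable on a tree

A *neuron* is a finite tree of straight compartments contained in $D$. It has distinct nodes $v$, radii $a_e>0$, and a synapse at an interior point $x_0$ of one compartment. Tips, bends and branch points are all nodes. For each abstract tree and each choice of the synaptic compartment, the parameters $\theta$ are the node positions, the radii and the relative position of the synapse. "Almost every neuron" refers to Lebesgue measure in $\theta$.

On a compartment of radius $a$, the membrane potential and the axial current satisfy

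$$\partial_s^2V_m=\frac{\lambda(\omega)}{a}V_m,\qquad i_{\rm ax}=-\frac{a^2}{z(\omega)}\partial_sV_m . \tag{2}$$

This is the generalized cable of [1, 2] with uniform specific parameters, in which $\kappa_\lambda^2=\lambda/a$ and $\bar z_i=z/a^2$. The potential is continuous, the axial current is conserved at the nodes, and the tips are sealed. The two axial currents leaving $x_0$ add up to the synaptic current $i_s(\omega)$. The axial current is the primary current, and it does not depend on $z(\omega)$.

The pattern of the neuron is therefore $i_s(\omega)\,w(\lambda(\omega))$, with

$$w(\lambda)=\sum_e\int_e I(s;\lambda)\;t_e\cdot E\,ds .$$

Here $t_e$ is the unit tangent and $I$ is the axial current for a unit input. The cable operator is nonnegative and self-adjoint in $L^2(a\,ds)$, with compact resolvent. Hence $w$ is meromorphic on $\mathbb C$, with at most simple poles on a discrete set of *resonant* values in $(-\infty,0]$.

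Multiplying $\lambda$ and all radii by the same $\rho>0$ leaves $I$ unchanged. Our main result is that this is generically the only ambiguity.

**Theorem 2.** *Fix two heads. There is a null set of neurons in each head, depending only on the two heads, with the following property.*

*Take one neuron in each head, outside these sets. On an interval of frequencies, let $\lambda,\tilde\lambda$ be continuous with values in $\mathbb C\setminus(-\infty,0]$, and let $i_s,\tilde i_s$ be continuous. Assume that there is no subinterval on which $\lambda$ is constant or $i_s$ vanishes identically.*

*If the two magnetic fields agree on $O$ over this interval, then the neurons have the same nodes, compartments and synapse position, and for some $\rho>0$,*

$$\tilde a_e=\rho\,a_e,\qquad \tilde\lambda(\omega)=\rho\,\lambda(\omega),\qquad \tilde i_s(\omega)=i_s(\omega).$$

The two trees are not assumed to have the same topology or number of compartments. An exceptional set is necessary, since a radial cable in a homogeneous sphere is silent [4].

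### 2.4 The pattern for large $\lambda$

We cut the synaptic compartment at $x_0$ and call the resulting pieces, together with the other compartments, *edges*. They are oriented away from $x_0$, which is not counted as a node. Put

$$\kappa=\sqrt\lambda\quad(\operatorname{Re}\kappa\ge0),\qquad \ell_e=\frac{\text{length}(e)}{\sqrt{a_e}},\qquad Y_e=a_e^{3/2}.$$

In the coordinate $\sigma=s/\sqrt{a_e}\in[0,\ell_e]$, a multiple $u$ of $V_m$ satisfies $u''=\kappa^2u$ and $I=-Y_eu'/\kappa$.

**Values at the nodes.** For an edge $e$ ending at $v$, with outgoing edges $d$ at $v$, define recursively

$$F_v=\prod_dC_d,\qquad G_v=\sum_dS_d\prod_{d'\ne d}C_{d'},$$

$$C_e=F_v\cosh\kappa\ell_e+\frac{G_v}{Y_e}\sinh\kappa\ell_e,\qquad S_e=Y_eF_v\sinh\kappa\ell_e+G_v\cosh\kappa\ell_e .$$

At a tip, $F_v=1$ and $G_v=0$. The pair $(C_e,S_e)$ is the value of $(u,I)$ at the start of $e$, for a solution on the branch that begins with $e$. If $1,2$ are the edges at $x_0$, matching the two branches gives

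$$u(v)=\frac{U_v(\kappa)}{\Delta(\kappa)},\qquad \Delta=S_1C_2+S_2C_1 . \tag{3}$$

Here $U_v$ is the product of the $C_e$ over the edges that start on the path $[x_0,v]$ but do not belong to it. It is even in $\kappa$.

For a choice of signs $\epsilon_e=\pm1$, let $[\,\cdot\,]$ denote the coefficient of $\exp(\kappa\sum\epsilon_e\ell_e)$, the sum running over the branch concerned. By induction,

$$[S_e]=\epsilon_eY_e[C_e],\qquad [C_e]=\frac{Y_e+\epsilon_e\sum_d\epsilon_dY_d}{2Y_e}\prod_d[C_d]. \tag{4}$$

In particular, $\Delta$ contains the exponent $\sum_e\ell_e$ with a positive coefficient, and all exponents of the $U_v$ are smaller.

**Expansion.** Let $\lambda$ be non-resonant with $|\lambda|\ge1$, and put $m=\max_v|u(v)|$. On each edge write $u=u_+e^{-\kappa\sigma}+u_-e^{-\kappa(\ell-\sigma)}$, so that

$$2u_-=u(\ell)-I(\ell)/Y,\qquad u_+=u(0)-u_-e^{-\kappa\ell}.$$

Working inward from the tips, we find $u_-=O(m)$ on all edges, and $u_+=O(m)$ on those that do not start at $x_0$. On the remaining two, the conditions at the synapse give $u_+=1/(2Y)+O(m)$.

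Let $t_{e,v}$ be the unit vector pointing from $v$ into $e$, and let $I_{e,v}=O(m)$ be the current leaving $v$ along $e$. Let $t$ and $a$ be the direction and radius of the synaptic compartment. Define

$$p_v=\sum_{e\ni v}a_e^2\,t_{e,v},\qquad P_v=p_v\cdot E(v),\qquad Q_j=a^{j+1}(t\cdot\nabla)^{2j+1}(t\cdot E)(x_0).$$

We have $w=-\kappa^{-1}\sum_ea_e^2\int u'\,(t_e\cdot E)\,d\sigma$. Three integrations by parts, using $u=u''/\kappa^2$ in the second, give

$$w=\frac1\kappa\sum_vu(v)P_v+\frac1{\kappa^2}\Big(Q_0+\sum_v\sum_{e\ni v}I_{e,v}\,a_e(t_e\cdot\nabla)(t_e\cdot E)(v)\Big)+O\Big(\frac{1+m}{|\kappa|^3}\Big). \tag{5}$$

These calculations describe $w$ in three regimes.

**(a) In a sector** $|\arg\lambda|\le\pi-\delta$, Eq. (3) shows that $m$ is exponentially small in $|\kappa|$. Up to such errors, $I=\frac12e^{-\kappa\sigma}$ on the two edges at $x_0$ and $I=0$ elsewhere. Watson's lemma gives

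$$w\sim\sum_{j\ge0}\lambda^{-j-1}Q_j .$$

**(b) On a vertical line in $\kappa$**, the nodes dominate. By Dirichlet's approximation theorem there are $T_n\to+\infty$ with $e^{iT_n\ell_e}\to1$ for all edges, and this can be arranged for two neurons at once. If $\operatorname{Re}\kappa_0>0$, $\Delta(\kappa_0)\ne0$ and $\kappa_n=\kappa_0+iT_n+o(1)$, then

$$\kappa_n\,w(\kappa_n^2)\to\frac{\Psi(\kappa_0)}{\Delta(\kappa_0)},\qquad \Psi(\kappa)=\sum_vU_v(\kappa)P_v .$$

**(c) For all large non-resonant $\lambda$**, put $\varepsilon=m/|\kappa|+|\kappa|^{-2}$. Up to $O(1/|\kappa|)$, the pattern $w/\varepsilon$ is a combination of the $P_v$ and $Q_0$ whose coefficient vector is bounded and bounded away from zero.

### 2.5 Recovery of the morphology

We call a neuron in the first head *generic* if it has the following properties. Generic neurons in the second head are defined by exchanging the heads.

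- **(G1)** The $\ell_e$ are rationally independent, and no sum $\sum_{e\ni v}\pm Y_e$ at a node vanishes.
- **(G2)** The $Q_j$ are linearly independent. No $P_v$ lies in the span of the values and first derivatives of $E$ at the other nodes and at $x_0$. If the neuron lies in $D\cap\tilde D$, this remains true when those of $\tilde E$ are added.
- **(G3)** If $P_v=q\cdot\tilde E(z)$, then $z=v$.
- **(G4)** Suppose the neuron lies in $D\cap\tilde D$, and its patterns in the second head satisfy $\tilde P_v=cP_v$ for all $v$ and $\tilde Q_0=cQ_0$, for some $c\in\mathbb C$. Then $c=1$ and $\tilde Q_j=Q_j$ for all $j$.

Appendix C shows that almost every neuron is generic. These properties are unchanged when all radii are multiplied by a constant. By (G2), the $P_v$ and $Q_0$ are linearly independent.

**Lemma 1.** *If two generic neurons have $\Psi(\kappa)$ and $\tilde\Psi(\kappa)$ linearly dependent for every $\kappa$, then they are identical, radii included. Moreover $\tilde P_v=cP_v$ with one constant $c\ne0$.*

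*Proof.* The lengths of both neurons generate a free abelian subgroup of $\mathbb R$ of finite rank. The exponential polynomials with exponents in this group form a ring of Laurent polynomials, which has unique factorization. Write $\tilde\Psi=(g_1/g_2)\Psi$ with $g_1,g_2$ coprime in this ring.

Since the $P_v$ are independent, $g_2$ divides every $U_v$. Newton polytopes add under multiplication. Hence the difference of any two exponents of $g_2$ lies in the rational span of $\{\ell_e:e\not\subset[x_0,v]\}$, for every $v$. Each edge belongs to some path $[x_0,v]$, so by (G1) these spans intersect in $\{0\}$. Thus $g_2$ is a monomial, and by symmetry so is $g_1$. Since $\Psi$ and $\tilde\Psi$ are even, $\tilde\Psi=c\Psi$.

By (4) and (G1), the exponents of $U_v$ are exactly

$$X_v=\Big\{\sum_{e\not\subset[x_0,v]}\pm\ell_e\Big\}.$$

These sets are disjoint, and the $P_v$ are pairwise non-proportional. Grouping the exponents of $\Psi$ by the direction of their coefficients therefore recovers the pairs $(X_v,\mathbb CP_v)$. We obtain a bijection $v\mapsto\tilde v$ with $X_v=\tilde X_{\tilde v}$ and $P_v$ proportional to $\tilde P_{\tilde v}$. By (G3), $\tilde v=v$.

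The set $X_v$ determines the function

$$\sum_{\mu\in X_v}e^{\mu\kappa}=\prod_{e\not\subset[x_0,v]}2\cosh\kappa\ell_e .$$

Its zeros nearest the origin give the largest length in the product, and successive divisions give the others. Every edge is off some path, so we obtain all the $\ell_e$. By taking complements we obtain the lengths on each path $[x_0,v]$.

Inclusion between these sets of lengths gives the rooted tree. The two nodes whose paths have one edge are the ends of the synaptic compartment, and $x_0$ divides it in the ratio of the two lengths. Finally $a_e=(\text{length}(e)/\ell_e)^2$. The neurons are thus identical, so $\tilde U_v=U_v$ and $\tilde P_v=cP_v$. ∎

### 2.6 Recovery of the cable law: proof of Theorem 2

We take both neurons generic. The remaining difficulty is that the data cover only a band, and that the function $\lambda(\omega)$ is unknown.

By Weierstrass's theorem, we can multiply $w$ by a scalar meromorphic function to obtain a pattern $M(\lambda)$ that is entire and nowhere zero. Define $\tilde M$ likewise, and consider the analytic set

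$$Z=\{(\lambda,\tilde\lambda)\in\mathbb C^2:\ M(\lambda)\text{ and }\tilde M(\tilde\lambda)\text{ are proportional}\}.$$

By (a) and (G2), the values of $M$ span an infinite-dimensional space, and so do those of $\tilde M$. Hence $Z$ contains no horizontal or vertical line. It consists of irreducible curves and countably many isolated points.

The pair $(\lambda(\omega),\tilde\lambda(\omega))$ lies in $Z$ whenever $i_s(\omega)w(\lambda(\omega))\ne0$. The function $\lambda(\omega)$ takes uncountably many values on every subinterval, so this pair lies on a curve of $Z$ for a dense set of $\omega$. Let $Z_0$ be any irreducible curve of $Z$.

**Step 1: $Z_0$ is algebraic.** Let $\tilde{\mathcal S}$ be the span of the $\tilde P_v$ and $\tilde Q_0$. The set $\Sigma=\{\lambda:M(\lambda)\in\tilde{\mathcal S}\}$ is a proper analytic subset of $\mathbb C$, hence discrete.

Suppose that points of $Z_0$ satisfy $\lambda_n\to\lambda_*\in\mathbb C$ and $\tilde\lambda_n\to\infty$. After moving them slightly along $Z_0$, we may take $\tilde\lambda_n$ non-resonant. By (c), a subsequence of $\tilde w(\tilde\lambda_n)/\tilde\varepsilon$ converges to a nonzero element of $\tilde{\mathcal S}$. Therefore $\lambda_*\in\Sigma$.

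The first projection of $Z_0$ is thus proper over $\mathbb C\setminus\Sigma$. It is a finite branched covering there, with sheets $\phi_1(\lambda),\dots,\phi_d(\lambda)$. In the same way, the second projection is proper off a discrete set $\tilde\Sigma$.

Let $\alpha\in\Sigma\cup\{\infty\}$, and choose $\chi\notin\tilde\Sigma$ with $(\alpha,\chi)\notin Z_0$. By properness of the second projection, the functions $1/(\phi_j-\chi)$ are bounded near $\alpha$. Their symmetric functions extend holomorphically to $\alpha$. The elementary symmetric functions of the $\phi_j$ are therefore meromorphic on the Riemann sphere, hence rational.

**Step 2: behaviour at infinity.** On $\{|\lambda|>R,\ |\arg\lambda|<\pi\}$, each sheet $\phi$ is a convergent Puiseux series. Choose $\kappa_0$ as in (b), with $\Psi(\kappa_0)\ne0$.

If $\phi$ had a finite limit, the value of $\tilde M$ there would be proportional to $Q_0$ by (a) and to $\Psi(\kappa_0)$ by (b). This contradicts (G2), so $\phi\to\infty$. By symmetry, $\lambda\to\infty$ on $Z_0$ whenever $\tilde\lambda\to\infty$.

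Take a ray along which (a) applies both to $\lambda$ and to $\phi(\lambda)$. Then $\tilde Q_0$ is proportional to $Q_0$. By (G2) we can choose $h_0,h_1\in\mathcal H$ with

$$Q_0(h_0)\ne0,\qquad Q_0(h_1)=0,\qquad Q_1(h_1)\ne0,\qquad\tilde Q_1(h_1)\ne0 .$$

The equality $w(h_0)/w(h_1)=\tilde w(h_0)/\tilde w(h_1)$ and (a) give $\phi=\rho\lambda+O(1)$ with $\rho\ne0$. Since $\phi$ is a Puiseux series, this holds in the whole region.

If $\rho$ were not positive real, (a) would apply to $\phi(\kappa_n^2)$, because $\arg\kappa_n^2\to\pi$. Then $\Psi(\kappa_0)$ would again be proportional to $Q_0$. Hence $\rho>0$.

**Step 3: the morphology.** Divide $\tilde\lambda$ and the radii of the second neuron by $\rho$. Now $\tilde\kappa_n=\sqrt{\phi(\kappa_n^2)}=\kappa_n+O(1/\kappa_n)$. Applying (b) to both neurons shows that $\Psi(\kappa_0)$ and $\tilde\Psi(\kappa_0)$ are dependent for $\kappa_0$ in an open set, hence everywhere. By Lemma 1, the neurons are identical.

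In particular, $\rho$ is the ratio of the original radii. It is therefore the same for all sheets and all curves of $Z$.

**Step 4: the cable law.** On each sheet we now have $\phi=\lambda+b+o(1)$. Take two tips $v_1,v_2$. By (G2), there are $k_1,k_2\in\mathcal H$ such that $P_{v_j}(k_j)=1$, while $E_{k_j}$ and $\tilde E_{k_j}$ vanish with their first derivatives at $x_0$ and at all nodes other than $v_j$. The current vanishes at a tip, so along $\kappa_n$, Eq. (5) gives

$$\kappa_n\,w(k_j)=\frac{U_{v_j}}{\Delta}(\kappa_n)+O(\kappa_n^{-2}),\qquad \tilde\kappa_n\,\tilde w(k_j)=c\,\frac{U_{v_j}}{\Delta}(\tilde\kappa_n)+O(\kappa_n^{-2}).$$

The ratio $r=U_{v_1}/U_{v_2}$ is not constant, since $X_{v_1}\ne X_{v_2}$. Choose $\kappa_0$ so that also $U_{v_2}(\kappa_0)\ne0$ and $r'(\kappa_0)\ne0$. Proportionality of $w$ and $\tilde w$ gives

$$r(\tilde\kappa_n)-r(\kappa_n)=O(\kappa_n^{-2}).$$

But $\tilde\kappa_n-\kappa_n=(b+o(1))/(2\kappa_n)$, and $r(\cdot+iT_n)\to r$ uniformly near $\kappa_0$. Hence $b\,r'(\kappa_0)=0$, so $b=0$.

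The symmetric functions of the $\phi_j-\lambda$ are rational, have no finite pole by Step 2, and vanish at infinity. They are therefore zero, and $Z_0$ is the diagonal. By density and continuity, $\tilde\lambda(\omega)=\lambda(\omega)$ after our rescaling.

**Step 5: the synaptic current.** Since $Z$ contains the diagonal, $\tilde w=g\,w$ with $g$ meromorphic on $\mathbb C$. The two neurons have the same $\varepsilon$ in (c), so $g$ is bounded near infinity and extends holomorphically there.

By (b), $g(\infty)=c$, and then (a) gives $\tilde Q_0=cQ_0$. By (G4), $c=1$ and $\tilde Q_j=Q_j$ for all $j$. So (a) shows that $g-1$ vanishes to infinite order at infinity, and $g\equiv1$. Thus $\tilde i_s=i_s$ wherever $w(\lambda(\omega))\ne0$, and everywhere by continuity. ∎

## 3 Populations and dispersive tissues

We now give two applications. The first removes the dependence of the exceptional set on the pair of heads. The second allows different tissues to have different frequency laws.

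### 3.1 Spontaneous activity of a population

As in [1], we model synaptic activity as shot noise. Events form a Poisson process of intensity $dt\otimes\nu$. Each event carries a mark $(\theta,i_s)$, consisting of a neuron with its synapse and a nonzero real waveform $i_s\in L^1(0,\infty)$. We assume that:

- $\nu$ is finite and nonzero, and its $\theta$-marginal is absolutely continuous;
- all neurons share one continuous function $\lambda:(0,\infty)\to\mathbb C\setminus(-\infty,0]$, which is constant on no interval;
- the field $\mathbf b$ of an event is a measurable function of its mark with values in $L^1(\mathbb R;L^2(O))$, and $\int\|\mathbf b\|\,d\nu<\infty$.

The recorded signal is $\mathbf B(t)=\sum_n\mathbf b_n(t-t_n)$. The events may overlap, and their times are not given.

**Theorem 3.** *Suppose that two such populations, in any two heads, generate signals with the same law. Then $\tilde\lambda=\rho\lambda$ for some $\rho>0$. Moreover $\tilde\nu$ coincides with $\nu$ once the radii in $\nu$ are multiplied by $\rho$ and the waveforms are taken modulo time shifts.*

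*Proof.* A generic neuron has $w\not\equiv0$, and the Fourier transform of a nonzero causal waveform vanishes on no interval. So $\mathbf b\ne0$ for $\nu$-almost every mark. Let $\Pi$ be the image of $dt\otimes\nu$ under $(t,\theta,i_s)\mapsto\mathbf b(\cdot-t)$.

Take a countable separating family of compactly supported test functions $\psi_k$. By Campbell's formula, $(\langle\mathbf B,\psi_k\rangle)_{k\le n}$ is infinitely divisible, and its Lévy measure is the image of $\Pi$ away from the origin. An infinitely divisible law determines its Lévy measure [16]. Hence the law of $\mathbf B$ determines $\Pi$.

Call the smallest median of the density proportional to $\|\mathbf b(t)\|$ the centre of $\mathbf b$. Restrict $\Pi$ to fields centred in $[0,1]$, and translate each to centre $0$. The result is the image of $\nu$ under the map that sends a mark to its centred field.

Thus $\nu$ and $\tilde\nu$ have the same image. Disintegrating over it, we couple them so that paired marks have the same field up to a time shift. By absolute continuity, almost every pair consists of generic neurons. Theorem 2 applies, with the shift absorbed into the waveform. The factor $\rho=\tilde\lambda/\lambda$ is the same for all pairs. ∎

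A stationary Poisson process is ergodic. One infinitely long recording therefore almost surely determines the law of $\mathbf B$, and with it the population in the sense of Theorem 3.

### 3.2 Tissues with different frequency laws

We now replace $c(\omega)\gamma(x)$ by a mixture of power laws, and take a power-law cable:

$$\gamma(x,\omega)=\sum_{j=0}^J(i\omega)^{\alpha_j}\gamma_j(x),\qquad \lambda(\omega)=\lambda_0\,\frac{1+i\omega\tau}{(i\omega)^\beta}. \tag{6}$$

Here $1\ge\alpha_0>\dots>\alpha_J\ge0$, $\lambda_0,\tau>0$ and $0\le\beta<1$. The $\gamma_j$ are bounded, real, symmetric and nonnegative. They are smooth scalars on $D$, and $\gamma_0$ is uniformly positive definite.

This allows resistive, diffusive and capacitive terms whose proportions vary in space. When the extracellular term $z_e^{(m)}$ of [1] is neglected, an Ohmic cytoplasm gives $\beta=0$ and a Warburg cytoplasm gives $\beta=1/2$.

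**Theorem 4.** *Fix two heads of the form (6). Outside a null set of neurons in each, the following holds. Suppose that two neurons with cable laws of the form (6), and synaptic currents as in Theorem 2, produce the same field on $O$ over a band of positive frequencies. Then $\tilde\beta=\beta$, and the neurons coincide, synapse included, up to a common factor in the radii.*

*Proof.* We take the neurons generic for the heads with admittances $\gamma_0$ and $\tilde\gamma_0$, and put $\zeta=i\omega$.

The lead field is holomorphic in $\zeta$ near the positive imaginary axis, where $e^{-i\pi/4}\gamma$ is coercive. It is also holomorphic for large $|\zeta|$ on the Riemann surface of the logarithm, where $\zeta^{-\alpha_0}\gamma\to\gamma_0$. By elliptic regularity it converges there to the lead field of $\gamma_0$, with all derivatives, locally in $D$. So the linear dependence of $w$ and $\tilde w$ continues from the band to this region. By (5), statement (b) and the leading term of (a) hold with the limiting lead fields.

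We may assume $\beta\le\tilde\beta$. For large $|\zeta|$, $\log\lambda$ is a small perturbation of an affine function of $\log\zeta$. We can therefore solve $\lambda(\zeta_n)=\kappa_n^2$ with $\arg\zeta_n\to\pi/(1-\beta)$.

If $\beta<\tilde\beta$, then $\tilde\lambda(\zeta_n)\to\infty$ with limiting argument $\pi(1-\tilde\beta)/(1-\beta)<\pi$. Every $\Psi(\kappa_0)$ would then be a multiple of $\tilde Q_0$. This is impossible, because the values of $\Psi$ span all the $P_v$.

Hence $\beta=\tilde\beta$, and (6) gives $\tilde\lambda=\rho\lambda+O(1)$ with $\rho>0$. Step 3 of Section 2.6 completes the proof. ∎

## Discussion

We have shown that the exterior magnetic field identifies a generic passive neuron, although the head, the cable law and the synaptic waveform are all unknown. The classical non-uniqueness of MEG concerns arbitrary currents. The cable equation restricts the currents enough to remove it, and the same restriction makes a head model unnecessary for uniqueness.

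This gives a precise form to the prediction of [1] that the field carries information on the medium. A power spectrum at one sensor cannot establish this, because it is multiplied by the unknown $|i_s(\omega)|^2$. The change of the spatial pattern with frequency does determine $\lambda(\omega)$ up to a positive constant, and so distinguishes a resistive cable from a diffusive one. The common factor $c(\omega)$ cancels from the return currents and can be seen only through its effect on $\lambda$.

These are uniqueness results for exact data. Large values of $\lambda$ enter only through analytic continuation, so the physical model need hold only on the recorded band. For the same reason we expect severe instability, and we make no claim about the resolution of real sensors. Theorem 2 does not exclude a false head tailored to one particular neuron. Theorem 3 excludes it at the level of a population, idealized as a continuum in which each event falls on an independently drawn neuron.

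Several extensions remain open. They include conductance-based synapses, active membranes, correlated events, a lumped soma in place of a cylindrical one, and dispersion that varies in space without a parametric form.

## Appendices

### A. Formal derivatives of the lead field

We first show that a coincidence of patterns can almost always be differentiated.

**Lemma 2.** *Let $\Phi_k(\theta,\eta)$ be countably many smooth functions on an open subset of $\mathbb R^n\times\mathbb R^l$. For almost every $\theta_0$, each common zero $(\theta_0,\eta_0)$ lies on the graph of a smooth germ $\eta(\theta)$ such that all $\Phi_k(\theta,\eta(\theta))$ vanish to infinite order at $\theta_0$.*

*Proof.* We may take the $\Phi_k$ real. Consider a submanifold, covered by countably many charts, and a common zero on it. Either all the $\Phi_k$ are flat along the submanifold at that point, or the point lies in the regular part of the zero set of some derivative $\partial^\alpha\Phi_k$. These regular parts form countably many hypersurfaces of the submanifold.

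By induction on the dimension, there are countably many submanifolds such that each common zero lies on one along which all $\Phi_k$ are flat at that point. By Sard's theorem, almost every $\theta_0$ is a regular value of the projections of all these submanifolds to $\mathbb R^n$. A local section gives $\eta(\theta)$. ∎

Taking Taylor series, we obtain exact identities in the fraction field $K$ of $\mathbb C[[\theta-\theta_0]]$. Patterns become $\mathbb C$-linear maps $\mathcal H\to K$, and these form a vector space over $K$. A *derivation* is a $K$-linear combination of the $\partial/\partial\theta_j$.

Let $y=y(\theta)$ be the series of a point with $y(\theta_0)\in D$. Define the $K$-spans

$$\mathcal J_k(y)=\operatorname{span}\{\partial^\alpha E_j(y):|\alpha|\le k,\ j=1,2,3\},$$

$$\mathcal M_k(y)=\operatorname{span}\{h\mapsto\partial^\alpha h(y):1\le|\alpha|\le k\}.$$

By (1), $\mathcal M_k(y)\subset\mathcal J_k(y)$. A derivation $X$ with $Xy=0$ preserves $\mathcal J_k(y)$.

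Let $\mathcal R=K[\xi_1,\xi_2,\xi_3]/(\xi\cdot\xi)$. This is a graded domain whose part of degree $k$ has dimension $2k+1$. The only relations among the derivatives of $h$ at a point come from Laplace's equation. Hence $\mathcal M_k/\mathcal M_{k-1}\cong\mathcal R_k$ for $k\ge1$, and $\dim\mathcal M_k=(k+1)^2-1$.

By Runge's approximation theorem, harmonic polynomials have independent jets at two distinct points. Independence at $\theta_0$ implies independence over $K$, so

$$\mathcal M_k(y)\cap\mathcal M_k(z)=0\qquad\text{if }y(\theta_0)\ne z(\theta_0). \tag{A1}$$

Suppose now that $dy$ has rank 3 over $K$. Choose derivations $X_j$ with $X_jy_l=\delta_{jl}$. Letting $\xi_j$ act as $X_j$ makes $\bigoplus_k\mathcal J_k/\mathcal J_{k-1}$ a graded $K[\xi]$-module. It is generated by the classes $e=(e_1,e_2,e_3)$ of the components of $E(y)$. By (1), $\nabla\cdot E\in\mathcal J_0$ and $\nabla\times\nabla\times E=0$, so

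$$\xi\cdot e=0,\qquad(\xi\cdot\xi)\,e=0. \tag{A2}$$

It is thus an $\mathcal R$-module of some rank $r\le2$, and its Hilbert function gives

$$\dim\mathcal J_k=rk^2+O(k). \tag{A3}$$

Since $\mathcal M_k\subset\mathcal J_k$, we have $r\ge1$. Write $\bar e\ne0$ for the image of $e$ after tensoring with the fraction field of $\mathcal R$.

**Lemma 3.** *Suppose $dy$ has rank 3. Then $\dim\mathcal J_0(y)\ge2$. Let $p\in K^3$, and suppose that some derivation $T$ with $Ty=0$ makes $p$ and $Tp$ independent. Then, for every derivation $X$ with $Xy\ne0$, the patterns $X^k(p\cdot E(y))$, $k\ge0$, are linearly independent over $K$.*

*Proof.* Let $\mathfrak m=\{p\in K^3:p\cdot\bar e=0\}$. If $\dim\mathfrak m\ge2$, then $\bar e=n\bar e_0$ with $0\ne n\in K^3$ and $\bar e_0\ne0$. This contradicts $\xi\cdot\bar e=0$. So $\dim\mathfrak m\le1$, which gives the first assertion.

If $p\in\mathfrak m$, then $f\,p\cdot e=0$ for some nonzero $f\in\mathcal R$. The derivation $T$ acts on this relation through its coefficients. Applying it and multiplying by $f$ gives $f^2\,(Tp)\cdot e=0$, so $Tp\in\mathfrak m$. The hypothesis therefore forces $p\notin\mathfrak m$. The class of $X^k(p\cdot E)$ in $\mathcal J_k/\mathcal J_{k-1}$ is then $(Xy\cdot\xi)^k\,p\cdot e\ne0$. ∎

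### B. Proof of Theorem 1

We apply Lemma 2 with $\theta=(y,p)$ and $\eta=(z,q)$, letting $h$ run through a basis of $\mathcal H$. It suffices to exclude a formal identity

$$p\cdot E(y)=q\cdot\tilde E(z),\qquad z(\theta_0)\ne y(\theta_0). \tag{B1}$$

**The point $z$ depends only on $y$.** Differentiating (B1) in $p$ shows that the components of $E(y)$ lie in $\tilde{\mathcal J}_1(z)$. Taking the curl in $y$ gives $\partial_1h(y)\in\tilde{\mathcal J}_2(z)$.

If $Xz=0$, all the $X^k\partial_1h(y)$ stay in this finite-dimensional space. Their classes in $\mathcal R_{k+1}$ are $(Xy\cdot\xi)^k\xi_1$, so they are independent unless $Xy=0$. Hence $\ker dz\subset\ker dy$. Since $dy$ has rank 3, the two kernels are equal.

So $z$ does not depend on $p$, and the matrix $A_{jl}=\partial z_l/\partial y_j$ is invertible over $K$. The derivative of (B1) in $p$ now reads

$$E(y)=N\tilde E(z)$$

for a nonzero matrix $N$ over $K$.

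**The map $y\mapsto z$ is conformal.** It follows that $\tilde{\mathcal J}_k(z)$ contains both $\mathcal M_k(y)$ and $\mathcal M_k(z)$. By (A1) and (A3), the graded module of $\tilde E(z)$ has rank 2. Let $\bar e$ now denote its generators. Over the fraction field of $\mathcal R$, every linear relation among them is a multiple of $\xi\cdot\bar e=0$.

The gradient in $y$ acts on this module as $A\xi$. The equations for $E(y)$ that led to (A2) give

$$(A\xi)\cdot N\bar e=0,\qquad(A\xi\cdot A\xi)\,N\bar e=0 .$$

By the first relation, $N^{\mathsf T}A\xi$ is parallel to $\xi$ on the cone $\xi\cdot\xi=0$. Every null vector is then an eigenvector of $N^{\mathsf T}A$, so this matrix is scalar.

We also have $N\bar e\ne0$, because no nonzero row of $N$ is parallel to $\xi$. The second relation thus gives $A\xi\cdot A\xi=0$ in $\mathcal R$, so $A^{\mathsf T}A$ is a nonzero scalar matrix. Consequently $N=fA$ for some $f\in K$.

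**Contradiction.** We have shown that $E(y)=f\,A\tilde E(z)$. The field $A\tilde E(z)$ is the pullback of $\tilde E$ as a one-form. The components of its curl are therefore combinations of those of $\nabla h(z)$. Taking the curl in $y$ gives

$$\nabla h(y)\equiv\nabla_yf\times A\tilde E(z)\pmod{\mathcal M_1(z)} .$$

Let $n=\nabla_yf$ if this vector is nonzero, and let $n$ be any nonzero vector otherwise. Then $n\cdot\nabla h(y)$ is a nonzero element of $\mathcal M_1(y)\cap\mathcal M_1(z)$. This contradicts (A1). ∎

### C. Almost every neuron is generic

There are countably many abstract trees and choices of the synaptic compartment, so we fix one. For (G2) and (G4) we use Lemma 2, with $\eta$ equal to the coefficients of the relation concerned. It then suffices to prove these two properties over $K$.

**(G1)** Each of the countably many excluded relations is a nontrivial analytic equation in $\theta$.

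**(G2)** The differentials of $x_0$ and of each node have rank 3. Turning the synaptic compartment about $x_0$ is a derivation that fixes $x_0$ and changes the direction $t$. Let $X$ slide the synapse along the compartment at unit speed. Then $Q_j=a^{j+1}X^{2j+1}(t\cdot E(x_0))$, and these patterns are independent by Lemma 3.

Next fix a node $v$. As $T$ runs over the displacements of one neighbouring node, $Tv=0$ and $Tp_v$ runs over a plane. So Lemma 3 applies to $p_v$.

There is a derivation $X$ that moves $v$ and fixes the other nodes and $x_0$. If $v$ is an end of the synaptic compartment, we move it along that compartment and adjust the relative position of the synapse. The span considered in (G2) is finite-dimensional and stable under $X$, with or without $\tilde E$. If it contained $P_v$, it would contain all the $X^kP_v$, contrary to Lemma 3.

**(G3)** The map $\theta\mapsto(v,p_v)$ is a submersion, as one sees by varying $v$, one neighbouring node and the radius of the compartment between them. The preimage of the null set of Theorem 1 is therefore null.

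**(G4)** Suppose the stated relations hold with $c\in K$. Let $v$ be a tip, and let $d$ be the vector from $v$ to its neighbouring node. Then $d\cdot\tilde E(v)=c\,d\cdot E(v)$.

The dependence of these two patterns is expressed by quadratic equations in $d$ whose coefficients depend only on $v$. Since $v$ and $d$ are independent coordinates, these equations hold for all $d\in K^3$. Two linear maps with pointwise dependent values are proportional if one of them has rank at least 2. By Lemma 3, and since $P_v\neq0$, we get $\tilde E(v)=cE(v)$.

Thus $c$ depends only on $v$. The same holds at a second tip, so $c$ is constant. Taking the curl gives $\nabla h(v)=c\nabla h(v)$, so $c=1$. Finally, we differentiate $\tilde Q_0=Q_0$ by sliding the synapse, which gives $\tilde Q_j=Q_j$ for all $j$. ∎
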